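# Recovering Fertility and Survival from the Flows of an Autonomous Queuing System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed population is treated as an autonomous queuing system with two types of applications, of which only the first reproduces. We observe the times of births and deaths and the sexes involved, with no ages, no links between entries and no census. Lives are independent and bounded, nobody reproduces before age one, and the probability of a girl is known. Suppose that the vital rates are constant in time and have Hölder smoothness $s$, and that family size has positive mean and finite variance. We prove that a single record of length $T$ yields the net fertility function and both lifetime densities with mean squared error $O(T^{-2s/(2s+1)})$, on the event that births continue. The bound is uniform over all initial populations. For a large growing population started from its stable age distribution, this rate cannot be improved, however large the population is. If the sexes are not recorded and women may differ in fertility, uniformly consistent estimation is impossible. For time-dependent rates, the first two moments of the record determine the rates of every cohort over the observed period, provided the mean birth rate is positive.

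## 1. Introduction

Every population forecast starts from a fertility schedule and a life table. Nosova [1] represented a two-sex population as a queuing system and studied its Gaussian fluctuations for given fertility and survival functions. Her article ends by noting that these functions must be specified before the model can be used. This raises the inverse question: do the arrivals and departures of the system themselves determine them?

Such data are common. An old parish register gives the dates of baptisms and burials and the sex of each person, but often no ages and no reliable links between entries. Mean values alone cannot answer the question. In a stable population all mean flows are multiples of one exponential function, so they provide only a few numbers.

We show that the missing information lies in the fluctuations, and that the second type of application makes it accessible. The sex of a newborn is a random experiment with a recorded outcome, and only one outcome leads to descendants. We work with a closed population, independent lives of bounded length, a positive minimum age of childbearing and a known probability of a girl. There are four results.

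1. The first two moments of the flows determine net fertility and survival, even when these depend on time, if the mean birth rate is positive (Theorem 1).
2. For constant rates of smoothness $s$, with moment bounds on family size, one surviving population observed for $T$ years gives error of order $T^{-s/(2s+1)}$. No assumption is made on birth spacing, on the initial population, or on whether the population grows (Theorem 2).
3. This rate is optimal already in the model of [1], for a growing population with a stable start of any sufficiently large size (Theorem 3).
4. If the sexes are erased, there are two populations with heterogeneous women and different net fertility functions that cannot be reliably distinguished. This holds for every $T$, once the population is large enough (Theorem 4).

In the minimax sense, the effective sample size of an unlinked register is therefore its number of years, whatever its number of entries.

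## 2. Estimation of Vital Rates from Counts: A Review

In historical demography the standard tool is the inverse projection of R. Lee [2], whose ergodic properties were studied by K. Wachter [3]. It uses totals of births and deaths to fit the levels of fertility and mortality. The age patterns must be supplied from model schedules.

In the theory of branching processes, a single trajectory of counts is known to be weakly informative. R. Lockhart [4] showed that the generation sizes of a supercritical Galton–Watson process allow consistent estimation of essentially only the mean, variance and lattice of the offspring law. When ages are observed, the situation is much better. M. Hoffmann and A. Olivier [5], and A. Boumezoued, M. Hoffmann and P. Jeunesse [6], obtained nonparametric rates that are powers of the population size.

The fluctuations of general branching populations were described by A. Iksanov, K. Kolesko and M. Meiners [7]. J. Olayé and M. Tomašević [8] used fluctuations to estimate gamma lifetime laws. The closest recent work is that of S. Baldassarri, M. Mandjes and J. Wang [9]. They estimate finitely many parameters of an age-dependent branching process from its total size in an ergodic regime. They name sex-structured models and non-ergodic regimes as open directions.

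In queuing theory, M. Brown [10] recovered the service law of the $M/G/\infty$ system from unmatched arrivals and departures. A. Goldenshluger [11, 12] obtained risk bounds by covariance methods. In those works the input is an external stationary Poisson flow. Here the system generates its input through a second unknown function, and the input may grow exponentially.

Several ideas used below have precedents. Correlating an output with a white-noise input is classical in system identification. The sexes of children were used as an instrumental variable by J. Angrist and W. Evans [13]. Prediction of a signal that obeys an unknown linear equation was studied by A. Juditsky and A. Nemirovski [14]. Lemma 5 is close in spirit to the bounds of Y. Han and J. Niles-Weed [15] for unordered samples. The proofs use no result of these papers or of [1].

## 3. The Stochastic Model and the Observed Flows

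Time is measured in years. Fix a known number $r\in(0,1)$ and an integer $\omega\ge2$. Each arriving application occupies one of infinitely many servers and receives a fresh, independent *life*. A life consists of:

- a type, equal to 1 with probability $r$ and to 2 otherwise;
- a service time $\zeta\in[0,\omega]$, with density $f_k$ and survival function $S_k$ for type $k$;
- a finite point process $\xi$ on $[1,\omega]$, with total mass $|\xi|$, giving the ages at which the application generates new ones during its service.

For type 2 we have $\xi=0$. For type 1 we write $E\,\xi(dx)=\varphi(x)\,dx$. The joint law of $\xi$ and $\zeta$ is otherwise arbitrary.

The *initial population* consists of finitely many applications that arrived during $[-\omega,0)$. Their lives obey the same age limits and are independent of the lives given to later arrivals. Only their events at times $t\ge0$ take place.

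In demographic terms, the types are women and men, and arrivals and departures are births and deaths. The function $\varphi$ is the net fertility function, counting children of both sexes. The model of [1] is the *Poisson model*: given $\zeta$, a woman's process $\xi$ is Poisson with intensity $b(x)1\{x<\zeta\}$. In that case $\varphi=bS_1$, so $\varphi$ and $f_1$ determine $b$ wherever $S_1>0$.

**Definition 1.** Let $X$ be the counting measure of births and $D_k$ that of deaths of type $k$. The *record* consists of $X$, $D_1$ and $D_2$ on $[0,T]$, together with the types of the newborns. Here $T\ge\omega$ is an integer. We put $\mathcal E_T=\{X[T-\omega,T)>0\}$.

**Definition 2.** For $s,L>0$, the class $\Theta(s,L)$ consists of the life laws, constant in time, that satisfy
$$\|\varphi\|_{C^s(\mathbb R)}\le L,\qquad \|f_k\|_{C^s[0,\infty)}\le L,\qquad E(|\xi|^2\mid\text{type }1)\le L,\qquad \int\varphi\ge 1/L .$$
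Here $C^s$ is the usual Hölder norm, involving derivatives of integer order less than $s$.

Individual $i$ has birth time $\sigma_i$. *Cohort* $j$ consists of the $n_j$ individuals born in $[j,j+1)$. The *family* of an individual consists of that individual and all descendants.

Let $\mathcal G_t$ be generated by the initial population and the complete lives of those born before $t$. Let $\mathcal H_j\supset\mathcal G_j$ be generated by the initial population and all lives outside the families of cohort $j$. A mother is at least one year older than her child, so the branching property gives two facts.

**(B1)** Given $\mathcal G_t$, the lives of those born at or after $t$, listed in order of birth, are i.i.d. when the life law is constant in time. Each birth time is determined by the preceding lives. After extinction we extend the list by fictitious lives.

**(B2)** The birth times of cohort $j$ are $\mathcal G_j$-measurable. Given $\mathcal H_j$, its families are independent, and each is distributed as the family of a newborn.

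The symbol $\|\cdot\|$ denotes the $L^2$ norm, and $\|\cdot\|_I$ the $L^2$ norm on $I$. Estimation errors are measured on $[0,\omega]$.

## 4. Recovery of the Fertility and Survival Functions

### 4.1. The second moments of the flows

Put
$$\varepsilon_i=\frac{1\{i\text{ has type }1\}-r}{r(1-r)} .$$
For any integrable $Z$,
$$E\,\varepsilon_iZ=E(Z\mid i\text{ has type }1)-E(Z\mid i\text{ has type }2).\tag{1}$$

In this subsection the life law may depend on the date of birth $\sigma$. Write $\varphi(\sigma,t)$ and $f_k(\sigma,t)$ for the corresponding densities at calendar time $t$, and put
$$(R*f)(\sigma,t)=\int_\sigma^tR(\sigma,u)f(u,t)\,du .$$
For constant rates this is ordinary convolution in age.

Let $R(\sigma,t)$ be the mean density of births among all descendants of a girl born at $\sigma$. It satisfies the first equation below. The other three equations define the *responses* $Q_Y$:
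$$R=\varphi+rR*\varphi,\quad Q_X=R,\quad Q_{D_1}=f_1+rR*f_1,\quad Q_{D_2}=-f_2+(1-r)R*f_2.\tag{2}$$

**Theorem 1.** *Let $\varphi,f_1,f_2$ be bounded. Suppose that $|\xi|$ has uniformly bounded second moment, and that the number of events of the initial population has finite second moment. Let $EX(d\sigma)=B(\sigma)\,d\sigma$. Then, for $Y\in\{X,D_1,D_2\}$ and bounded Borel $\psi$ supported in $[0,T]^2$,*
$$E\sum_i\varepsilon_i\int\psi(\sigma_i,t)\,Y(dt)=\iint_{\sigma<t}\psi(\sigma,t)B(\sigma)Q_Y(\sigma,t)\,dt\,d\sigma .\tag{3}$$
*If $B>0$ almost everywhere on $[0,T]$, the first two moments of the record determine $\varphi,f_1,f_2$ almost everywhere on $0\le\sigma<t\le T$.*

*Proof.* For $i$ in cohort $j$, condition on $\mathcal H_j$. By (B2), events outside the family of $i$ contribute zero, and so does the birth of $i$ itself.

The family of a girl produces later births, female deaths and male deaths with mean densities $R$, $f_1+rR*f_1$ and $(1-r)R*f_2$. For a boy these densities are $0$, $0$ and $f_2$. Formula (1) and summation over $i$ give (3).

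Thus the moments determine the three responses. Since $R(\sigma,u)=0$ for $u<\sigma+1$, the operator $f\mapsto R*f$ is nilpotent on $[0,T]$. Hence (2) can be solved uniquely for $\varphi,f_1,f_2$. ∎

### 4.2. Estimation from a single record

From now on the rates are constant in time.

**Theorem 2.** *There are estimators $\hat\varphi,\hat f_1,\hat f_2$, depending only on the record and on $r,\omega,s,L$, with the following property. For every law in $\Theta(s,L)$, every initial population and every $T\ge\omega$,*
$$E\Big[\big(\|\hat\varphi-\varphi\|^2+\|\hat f_1-f_1\|^2+\|\hat f_2-f_2\|^2\big)1_{\mathcal E_T}\Big]\le C\,T^{-2s/(2s+1)},$$
*where $C$ depends only on $r,\omega,s,L$.*

Replacing the expectation in (3) by a time average is not enough. A cohort of size $n$ would contribute a variance of order $n$, because the flows are themselves of order $n$. We must first forecast the flows with an error of order $\sqrt n$, without knowing the vital rates.

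We condition on the initial population. All constants in this subsection depend only on $r,\omega,s,L$.

#### 4.2.1. The forecast

Put $K=r\varphi$ and $h=T^{-1/(2s+1)}$. Take a bounded kernel $\kappa$, supported in $(0,1)$, with integral one and vanishing moments of all positive integer orders less than $s$. Fix $Y\in\{X,D_1,D_2\}$ and define
$$\kappa_h(u)=h^{-1}\kappa(u/h),\qquad y(t)=\int\kappa_h(u-t)\,Y(du),\qquad e=y-K*y .$$

For cohort $j$ put $\tau=j-1$. The values $y(t)$ with $t\le\tau$ involve only events before time $j$.

Fix a sequence that is $L^2$-dense among the functions with values in $[0,L]$ and support in $[1,\omega]$. Let $\tilde K$ be its first member that minimizes $\|y-\tilde K*y\|_{(\tau-\omega,\tau)}$ up to an additive error of 1. Define the forecast by
$$\tilde y=y\quad\text{for }t\le\tau,\qquad \tilde y=\tilde K*\tilde y\quad\text{for }t>\tau .$$
The kernel $\tilde K$ need not be close to $K$. Nevertheless it predicts well.

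**Lemma 1.** *With $W_j=(j-1-\omega,\;j+1+\omega)$, we have $\|y-\tilde y\|_{W_j}\le C(1+\|e\|_{W_j})$.*

*Proof.* Put $z=y-\tilde K*y$. By the choice of $\tilde K$, we have $\|z\|_{(\tau-\omega,\tau)}\le1+\|e\|_{W_j}$. Convolutions commute, so
$$z=K*z+e-\tilde K*e .$$
Both kernels are bounded and supported in $[1,\omega]$. Applying this equation to successive years after $\tau$ gives $\|z\|_{W_j}\le C(1+\|e\|_{W_j})$.

The difference $y-\tilde y$ vanishes up to $\tau$ and equals $\tilde K*(y-\tilde y)+z$ afterwards. The same induction over years completes the proof. ∎

#### 4.2.2. Regular cohorts

Put $a(t)=X[t,t+\omega)$, $t_j=j-3\omega-1$ and $A_j=a(t_j-\omega)$.

**Definition 3.** Given an integer $\Lambda$, a cohort with $4\omega+1\le j\le T-\omega-2$ is *regular* if
$$A_j\ge1,\qquad X[t_j,j+1)\le\Lambda A_j,\qquad n_j\ge A_j/\Lambda .$$
Let $w_j$ be the indicator of this event, and let $w_j=0$ for all other $j$.

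The indicator $w_j$ is observable and $\mathcal G_j$-measurable.

**Lemma 2.** *One can choose $\Lambda$ so that $P\big(\mathcal E_T,\ \sum_jw_j<T/(2\omega)\big)\le C/T$.*

*Proof.* We may assume that $T$ is large. Let $\mu=\int K\ge r/L$. For an integer $t\ge0$, let $a^+(t)$ be the total number of children of those born in $[t,t+\omega)$. Call $t$ *exceptional* if
$$|a^+(t)-\mu a(t)|>\ell+\mu a(t)/2 .$$
By (B1) and Kolmogorov's maximal inequality on dyadic ranges of $a(t)$, the conditional probability of this event given $\mathcal G_t$ is at most
$$\sum_{m\ge0}\frac{C2^m}{(\ell+\mu2^{m-1})^2}\le \frac{C'}{\ell}.$$
The event belongs to $\mathcal G_{t+\omega}$. Its indicators, centred by their conditional probabilities, are therefore orthogonal at lags of at least $\omega$.

Fix $\ell$ large. By Chebyshev's inequality, outside an event of probability $C/T$ there are at least $T/2$ integers $t$ for which $[t-5\omega,t+3\omega]$ lies in $[0,T-\omega]$ and contains no exceptional point.

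On $\mathcal E_T$ we have $a(u)\ge1$ for $0\le u\le T-\omega$. To see this, follow the ancestors of a late newborn: their birth times are at most $\omega$ apart. If such a $u$ is not exceptional, then
$$a(u+1)\le a(u)+a^+(u)\le Ca(u).$$
If none of $u,\dots,u+\omega\le T-\omega$ is exceptional, then also
$$\mu a(u)/2\le\ell+a^+(u)\le\ell+a(u+1)+a(u+\omega+1)\le Ca(u+1).$$

Thus, for each $t$ found above, the numbers $a(u)$ with $t-5\omega\le u\le t+2\omega$ agree up to a constant factor. Some $j\in[t,t+\omega)$ has $n_j\ge a(t)/\omega$, and this cohort is regular if $\Lambda$ is large enough. Each $j$ is obtained from at most $\omega$ values of $t$. ∎

**Lemma 3.** *We have $E\big[w_jn_j^{-1}\|e\|_{W_j}^2\big]\le C/h$.*

*Proof.* Let $Y_i$ be the direct contribution of individual $i$ to $Y$. It consists of the births of the children of $i$ if $Y=X$, and of the death of $i$, when the type is $k$, if $Y=D_k$. Its mean density in age is $F=K$, $rf_1$ or $(1-r)f_2$. Put
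$$\nu_Y=\sum_{\sigma_i\ge0}\big(Y_i-F(t-\sigma_i)\,dt\big).$$
On $[\omega,\infty)$ we have $Y=F*X+\nu_Y$. Hence, on $[2\omega,\infty)$,
$$Y-K*Y=F*\nu_X+\nu_Y-K*\nu_Y .$$
It follows that $e(t)=\sum_ie_i(t-\sigma_i)$ for $t\ge2\omega$. Here $e_i$ depends only on the life of $i$, is centred, and is supported in $[-1,2\omega]$. It is obtained by smoothing a signed measure of total variation at most $C(1+|\xi_i|)$, so $E\|e_i\|^2\le C/h$.

Condition on $\mathcal G_{t_j}$, which fixes $A_j$. Let $M_n$ be the sum of the functions $e_i(\cdot-\sigma_i)$ over the first $n$ individuals born at or after $t_j$. By (B1), $M_n$ is a martingale in $L^2(W_j)$, and each $V_m=X[t_j,j+m)$ is a stopping time. On $W_j$ we have $e=M_{V_{\omega+2}}$.

Put $V_m'=V_m$ if $V_1\le\Lambda A_j$, and $V'_m=\Lambda A_j$ otherwise. These are also stopping times, and $V_1'\le\Lambda A_j$. Everyone born in $[j+m,j+m+1)$ is a child of one of the first $V_m$ individuals. Wald's identity gives $EV'_{m+1}\le(1+\mu)EV'_m$. Consequently
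$$E\big(\|M_{V'_{\omega+2}}\|_{W_j}^2\mid\mathcal G_{t_j}\big)\le CA_j/h .$$
On $\{w_j=1\}$ we have $V'_{\omega+2}=V_{\omega+2}$ and $n_j^{-1}\le\Lambda/A_j$. The claim follows. ∎

#### 4.2.3. The estimator

For a regular cohort define
$$U_i(x)=(y-\tilde y)(\sigma_i+x),\qquad Z_j(x)=\frac1{n_j}\sum_{i\in\text{cohort }j}\varepsilon_iU_i(x),\qquad 0\le x\le\omega .$$

**Definition 4.** The estimator $\hat Q_Y$ is $\sum_jw_jZ_j/\sum_jw_j$, truncated at a constant that bounds all responses on $[0,\omega]$ for laws in $\Theta(s,L)$. It is zero if no cohort is regular. The estimators $\hat\varphi,\hat f_1,\hat f_2$ solve the Volterra equations (2) on $[0,\omega]$, with the responses replaced by their estimators.

*Proof of Theorem 2.* Put $Q_h(x)=\int\kappa_h(u-x)Q_Y(u)\,du$. By (2), the norm of $Q_Y$ in $C^s[0,\omega+1]$ is bounded. Hence $\|Q_h-Q_Y\|\le Ch^s$.

Condition on $\mathcal H_j$, which fixes $\tilde y$ and the birth times of cohort $j$. For $l$ in this cohort, let $y_l$ be the smoothed flow of its family, with time measured from $\sigma_l$. Put $\bar y_l=y_l-Ey_l$.

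The pairs $(\varepsilon_l,\bar y_l)$ are i.i.d. by (B2). At most $\omega+2$ generations contribute to $y_l$ on $(-1,\omega+1)$, so $E\|\bar y_l\|^2_{(-1,\omega+1)}\le C/h$. As in Theorem 1, $E\varepsilon_l\bar y_l(x)=Q_h(x)$ for $x\ge0$. With $d_i=E(U_i\mid\mathcal H_j)$ we have
$$n_j(Z_j-Q_h)=\sum_i\varepsilon_id_i+\sum_i(\varepsilon_i\bar y_i-Q_h)+\sum_{i\ne l}\varepsilon_i\,\bar y_l(\cdot+\sigma_i-\sigma_l).$$

All three sums are conditionally centred. The first two have independent terms. In the third, two terms are orthogonal unless they have the same unordered pair of indices. The conditional second moments of the three norms are therefore at most $C\sum_i\|d_i\|^2$, $Cn_j/h$ and $Cn_j^2/h$.

By Jensen's inequality and Lemma 1, $\|d_i\|^2\le CE(1+\|e\|^2_{W_j}\mid\mathcal H_j)$. Lemma 3 now gives
$$E\big(w_j(Z_j-Q_h)\mid\mathcal G_j\big)=0,\qquad E\,w_j\|Z_j-Q_h\|^2\le C/h .$$
The variable $w_j(Z_j-Q_h)$ is $\mathcal G_{j+\omega+2}$-measurable. These variables are thus orthogonal at lags of at least $\omega+2$, and
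$$E\Big\|\sum_jw_j(Z_j-Q_h)\Big\|^2\le CT/h .$$
Together with Lemma 2 and the truncation, this yields
$$E\big[\|\hat Q_Y-Q_Y\|^21_{\mathcal E_T}\big]\le C\Big(h^{2s}+\frac1{Th}+\frac1T\Big)\le CT^{-2s/(2s+1)} .$$

Finally, with $\hat R=\hat Q_X$,
$$(\hat\varphi-\varphi)+r\hat R*(\hat\varphi-\varphi)=(\hat R-R)-r(\hat R-R)*\varphi .$$
Since $\hat R$ is bounded, so is its Volterra resolvent on $[0,\omega]$. Hence $\|\hat\varphi-\varphi\|\le C\|\hat R-R\|$. The same argument gives $\|\hat f_k-f_k\|\le C(\|\hat Q_{D_k}-Q_{D_k}\|+\|\hat R-R\|)$. ∎

### 4.3. Optimality of the rate

Let $\mathcal L$ denote the Laplace transform. Let $\rho$ be the real root of Lotka's equation $\mathcal LK(\rho)=1$.

**Definition 5.** In the *stable start of size $N$*, the initial individuals are born at the points of a Poisson process of intensity $Ne^{\rho t}$ on $[-\omega,0)$ and receive ordinary independent lives.

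In the remaining proofs we include these births in $X$. Then $EX(dt)=Ne^{\rho t}dt$ on $[-\omega,\infty)$.

**Theorem 3.** *Take any Poisson model in $\Theta(s,L/2)$ with $\rho>0$. Suppose that $b$ is bounded and vanishes outside $[1,\beta]$, and that $S_1(\beta)>0$ and $S_2(\beta)>0$. There are $c,N_0>0$ such that, for the stable start of any size $N\ge N_0$ and every $T\ge\omega$,*
$$\inf_{\hat\varphi}\ \sup\ E\big[\|\hat\varphi-\varphi\|^21_{\mathcal E_T}\big]\ge c\,T^{-2s/(2s+1)} .$$
*The infimum is over all estimators based on the record. The supremum is over the Poisson models in $\Theta(s,L)$ with the same $\rho$. The same bound holds separately for $f_1$ and for $f_2$.*

Constants may now depend on the chosen model, but not on $N$ or $T$.

#### 4.3.1. Two auxiliary estimates

The function $1-\mathcal LK$ is entire and tends to 1 at infinity in the half-plane $\operatorname{Re}z\ge\rho/2$. It therefore has finitely many zeros there. Let $\Pi$ be the monic real polynomial with these zeros, counted with multiplicity, and let $p$ be its degree. Then
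$$|1-\mathcal LK(z)|\ge c\,|\Pi(z)|(1+|z|)^{-p},\qquad\operatorname{Re}z\ge\rho/2 .\tag{4}$$
The zero $\rho$ is simple and all the others have smaller real part, because $K$ is a nonnegative function.

Write $\partial=d/dx$ and $\|G\|_{(p)}^2=\sum_{l\le p}\|\partial^lG\|^2$. For $G\in C_c^\infty(0,\omega)$, on the same half-plane,
$$\mathcal L(\Pi(\partial)G)=\Pi\,\mathcal LG,\qquad|\mathcal LG(z)|\le C\|G\|_{C^p}(1+|z|)^{-p}.$$
Adding $\Pi(\partial)G$ to $\varphi$ thus preserves $\rho$. It also preserves (4), with $c/2$ in place of $c$, if $\|G\|_{C^p}$ is small. The next lemma holds uniformly over the Poisson models obtained in this way, with $b$ uniformly bounded.

**Lemma 4.** *(a) Let $g=\Pi(\partial)G$ with $G\in C_c^\infty(0,\omega)$, and let $t-\operatorname{supp}G\subset[-\omega,\infty)$. Give each individual a uniformly bounded weight $\pi_i$, depending on its birth time, its life and independent randomization. Suppose that, for a given birth time, the mean weight equals one fixed constant whenever $g(t-\sigma_i)\ne0$. Then*
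$$E\Big(\sum_i\pi_i\,g(t-\sigma_i)\Big)^2\le CNe^{\rho t}\|G\|_{(p)}^2 .$$

*(b) Let $I_0\subset[-\omega,\infty)$ be a bounded interval of positive length, let $\Delta>0$, and put $I_m=I_0+m\Delta$. Select each individual born in $I_m$ with a fixed positive probability, by a rule of the same kind. With probability at least $1-CN^{-1/2}$, the number selected from $I_m$ is at least $cNe^{\rho m\Delta}$ for every $m\ge0$.*

*Proof.* Put $\bar X=X-EX$ and $\nu=\bar X-K*\bar X$. On $[-\omega,0)$ the measure $\bar X$ is centred Poisson. On $[0,\infty)$ the measure $\nu$ is the martingale sum, in order of birth, of the centred reproduction processes. Their intensities are bounded. Therefore
$$E\Big(\int u\,d\nu\Big)^2\le CN\int u(t)^2e^{\rho t}\,dt .$$
We have $g*\bar X=g_**\nu$, where $g_*=g+r\,g*R$ and $\mathcal Lg_*=\mathcal Lg/(1-\mathcal LK)$. For $\gamma\ge\rho/2$ it follows that
$$E\,(g*\bar X)(t)^2\le CNe^{2\gamma t}\int_0^{t+\omega}g_*(x)^2e^{-2\gamma x}\,dx .\tag{5}$$
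This holds for every bounded $g$ with compact support in $[0,\infty)$.

For (a), take $\gamma=\rho/2$. By (4), $\mathcal Lg_*$ extends analytically to $\operatorname{Re}z\ge\rho/2$ and is bounded there by $C(1+|z|)^p|\mathcal LG|$. By the Paley–Wiener theorem, the integral in (5) is at most $C\|G\|_{(p)}^2$. The mean of $(g*X)(t)$ is zero because $\mathcal Lg(\rho)=0$. The centred weights add a martingale sum of variance at most $CNe^{\rho t}\|g\|^2$. This proves (a).

For (b), choose $\gamma\in(\rho/2,\rho)$ above the real parts of the other zeros of $\Pi$. The difference $e^{-\rho\Delta}X(I_{m+1})-X(I_m)$ equals $(g*X)(\sup I_{m+1})$ for a fixed step function $g$ with $\mathcal Lg(\rho)=0$. By (4) and the Paley–Wiener theorem, the integral in (5) is bounded for this $g$.

The increments of $e^{-\rho m\Delta}X(I_m)$ thus have root mean square at most $C\sqrt N e^{(\gamma-\rho)m\Delta}$. Also $\operatorname{Var}X(I_0)\le CN$, by (5). After the same normalization, the selection adds an error with root mean square at most $C\sqrt Ne^{-\rho m\Delta/2}$. These bounds are summable in $m$, while the normalized mean is a positive multiple of $N$. Markov's inequality gives (b). ∎

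The second estimate measures how little information remains when death times are not linked to individuals.

**Lemma 5.** *Let $\tau_1,\dots,\tau_n$ be independent, with densities $q_i$ on a common bounded interval. Suppose that the $q_i$ are affine in $\theta\in[0,1]$, with derivatives $\dot q_i$, and lie between two positive constants. For each $\theta$ there is a centred variable $\Psi$ such that $\frac d{d\theta}E\Phi=E\,\Phi\Psi$ for every bounded symmetric function $\Phi(\tau_1,\dots,\tau_n)$, and*
$$E\Psi^2\le\frac Cn\Big(\Big\|\sum_i\dot q_i\Big\|^2+\sum_i\|\dot q_i\|^2\Big).$$
*The constant $C$ depends only on the bounds for the densities.*

*Proof.* The derivative is $\sum_iE[\Phi\,\dot q_i(\tau_i)/q_i(\tau_i)]$. In the $i$th integral, interchange the variables $\tau_i$ and $\tau_l$. By symmetry of $\Phi$, the integral becomes
$$E\Big[\Phi\,\frac{q_l(\tau_i)}{q_i(\tau_i)}\,\frac{\dot q_i(\tau_l)}{q_l(\tau_l)}\Big].$$
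This also holds for $l=i$. Averaging over $l$ shows that we may take
$$\Psi=\frac1n\sum_l\frac{\sum_i\dot q_i(\tau_l)}{q_l(\tau_l)}+\frac1n\sum_{i\ne l}\Big(\frac{q_l(\tau_i)}{q_i(\tau_i)}-1\Big)\frac{\dot q_i(\tau_l)}{q_l(\tau_l)} .$$
The first sum has independent centred terms, since $\int\dot q_i=0$. Each term of the second sum is a product of two independent centred factors. Two such terms are orthogonal unless their unordered index pairs coincide. Adding the variances proves the bound. ∎

#### 4.3.2. Proof of Theorem 3

We use Assouad's method. Divide an age interval $I$, chosen below, into $J=\lceil T^{1/(2s+1)}\rceil$ parts of length $h$, with left endpoints $x_k$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ and a small $\alpha>0$. Put
$$G_k(x)=\alpha h^{s+p+d}\,\psi\Big(\frac{x-x_k}h\Big),\qquad g_k=\partial^d\,\Pi(\partial)G_k ,$$
where $d=0$ for fertility and $d=1$ for mortality. Scaling gives
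$$\|g_k\|^2\ge c\alpha^2h^{2s+1},\qquad\|G_k\|^2_{(p+d)}\le C\alpha^2/T,\qquad\Big\|\sum_k\theta_kg_k\Big\|_{C^s}\le C\alpha\tag{6}$$
for $\theta\in[0,1]^J$. The first inequality also uses the fact that a nonzero differential operator with constant coefficients cannot annihilate $\psi$.

We add $\sum_k\theta_kg_k$, with $\theta\in\{0,1\}^J$, to the function being estimated. For small $\alpha$ all the resulting laws lie in $\Theta(s,L)$. We shall show that, if $\theta$ and $\theta'$ differ only in coordinate $k$, the laws of the record satisfy
$$\mathrm{TV}(P_\theta,P_{\theta'})\le C(\alpha+N^{-1/2}).\tag{7}$$

This suffices. Given an estimator, let $\hat\theta_k$ indicate the nearer of the two candidates on the $k$th part of $I$. An error in $\hat\theta_k$ costs at least $\|g_k\|^2/4$. Lemma 4(b) gives $P_\theta(\mathcal E_T)\ge1-CN^{-1/2}$. For small $\alpha$ and large $N$, (7) therefore implies
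$$P_\theta(\hat\theta_k\ne\theta_k,\ \mathcal E_T)+P_{\theta'}(\hat\theta_k\ne\theta'_k,\ \mathcal E_T)\ge\tfrac12 .$$
Averaging over $\theta$ bounds the risk below by $cJh^{2s+1}\ge c'T^{-2s/(2s+1)}$.

*Fertility.* Choose $I\subset(1,\beta)$ on which $\varphi$ is bounded below, and put $b_\theta=b+\sum_k\theta_kg_k/S_1$. Give the observer the birth time, type and lifetime of every individual born in $[-\omega,T]$. This marked point process determines the record. The law of its marks does not depend on $\theta$, and its intensity for $t\ge0$ is
$$\lambda_\theta(t)=\sum_ib_\theta(t-\sigma_i)\,1\{i\text{ has type }1,\ \zeta_i>t-\sigma_i\}.$$
Lemma 4(a) and (6) give $E_\theta(\lambda_\theta-\lambda_{\theta'})^2(t)\le CNe^{\rho t}\alpha^2/T$.

Stop the process when the number of women with age in $I$ and lifetime above $\beta$ first falls below $cNe^{\rho t}$. Apply Lemma 4(b) to consecutive intervals of length $|I|/2$. For small $c$, it shows that stopping has probability at most $CN^{-1/2}$.

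Before stopping, $\lambda_{\theta'}(t)\ge c'Ne^{\rho t}$. The relative entropy of the stopped laws is
$$E_\theta\int\Big(\lambda_\theta\log\frac{\lambda_\theta}{\lambda_{\theta'}}-\lambda_\theta+\lambda_{\theta'}\Big)dt\le E_\theta\int\frac{(\lambda_\theta-\lambda_{\theta'})^2}{\lambda_{\theta'}}\,dt\le C\alpha^2,$$
where the integrals end at the earlier of $T$ and the stopping time. Pinsker's inequality proves (7).

*Mortality.* Fix one of the two types, and let $f$ be its lifetime density. Choose $I$ and $\Delta>0$ so that $f\ge c_0>0$ on the $2\Delta$-neighbourhood $I'$ of $I$, with $I'\subset(\beta,\omega)$. Put $F_k=\Pi(\partial)G_k$ and $F_\theta=\sum_k\theta_kF_k$. The perturbed density is $f+F_\theta'$. It does not affect births.

Take a smooth partition of unity $\chi_m(t)=\chi_0(t-m\Delta)$ subordinate to the windows $O_m=((m-1)\Delta,(m+1)\Delta)$. The density of the death time of an individual born at $\sigma$ can be written as
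$$(f+F_\theta')(t-\sigma)=f^\sigma(t)+\sum_{m:\,O_m\subset\sigma+I'}\Big[\frac{c_0}2\,1_{O_m}(t)+\frac d{dt}\big(\chi_m(t)F_\theta(t-\sigma)\big)\Big].\tag{8}$$
Indeed, every window that meets $\sigma+I$ occurs in the sum. The remainder $f^\sigma$ does not depend on $\theta$. It is nonnegative because at most two windows cover any point. For small $\alpha$, each bracket is positive on $O_m$, and its mass is $c_0\Delta$ for every $\theta$.

Generate death times from the mixture (8). Call the individuals assigned to the $m$th bracket *group* $m$. Give the observer all birth times, types and group assignments, and all death times outside the groups. The law of this information does not depend on $\theta$, because group members outlive the fertile ages.

Given this information, the remaining death times are independent. In group $m$ their densities lie between $1/(4\Delta)$ and $1/\Delta$ on $O_m$. Their derivatives in $\theta_k$ are
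$$\dot q_i(t)=(c_0\Delta)^{-1}\big[\chi_m'(t)F_k(t-\sigma_i)+\chi_m(t)g_k(t-\sigma_i)\big].$$
The record depends on these times symmetrically within each group, and only groups with $0\le m\le T/\Delta+1$ matter.

For $t\in O_m$, every individual with $t-\sigma_i\in I$ joins group $m$ with the same probability. Apply Lemma 4(a) to $G_k$ and $G_k'$, with group membership as the weight. Together with the formula for $EX$ and (6), it gives
$$E\Big[\Big\|\sum_{i\in\text{group }m}\dot q_i\Big\|^2+\sum_{i\in\text{group }m}\|\dot q_i\|^2\Big]\le CNe^{\rho m\Delta}\alpha^2/T .$$

Let $\mathcal A$ be the event that every group $m\ge0$ has at least $cNe^{\rho m\Delta}$ members. It is determined by the revealed information. By Lemma 4(b), $P(\mathcal A^c)\le CN^{-1/2}$.

Lemma 5 supplies conditionally independent centred variables $\Psi_m$, one for each group. For any function $\Phi$ of the record with $|\Phi|\le1$,
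$$\Big|\frac{\partial}{\partial\theta_k}E\,\Phi1_{\mathcal A}\Big|=\Big|E\,\Phi1_{\mathcal A}\sum_m\Psi_m\Big|\le\Big(\sum_{0\le m\le T/\Delta+1}E\,\Psi_m^21_{\mathcal A}\Big)^{1/2}\le C\alpha .$$
Integrating over $\theta_k\in[0,1]$ proves (7). ∎

### 4.4. The record without types

**Theorem 4.** *Let $\omega\ge10$ and let $L$ be sufficiently large in terms of $r$ and $s$. There are two laws $A,B\in\Theta(s,L)$ with $\rho=0$ and $\varphi_A\ne\varphi_B$ that have the following property. For the stable start of size $N$ and every $T$, the laws $P_A^N,P_B^N$ of $(X,\,D_1+D_2)$ on $[0,T]$ satisfy*
$$\limsup_{N\to\infty}\mathrm{TV}(P_A^N,P_B^N)\le\tfrac12 .$$
*Consequently, if types are not recorded, the worst-case risk of Theorem 2 is bounded below by a positive constant, for every estimator and every $T$.*

*Proof.* In both models, both sexes have the same smooth lifetime density on $(9,10)$, and lifetimes are independent of everything else. Reproduction will end by age 9. Total deaths are then obtained from births by the same random displacement in both models. It suffices to compare the laws of $X$ on $[-\omega,T]$.

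*Step 1: the two laws.* Each woman draws a centred random smooth function $\Gamma$ with $|\Gamma|\le K$. She bears children with Poisson intensity $(K+\Gamma)/r$. The intensity profile $v$ of an individual of unknown sex has mean $K$. Let $V$ be the variance of its Fourier transform. In formulas (9)–(11), functions of age stand for their Fourier transforms. Then
$$rV=(1-r)|K|^2+E|\Gamma|^2 .\tag{9}$$

Let $K_A$ be a smooth probability density supported in $[1,6]$ and positive on $(1,6)$. Let $q\ge0$ be smooth, nonzero and supported in $[2,5/2]$, with $\max q\le\frac1{20}\min_{[2,11/2]}K_A$. For small $\epsilon>0$ put
$$g(x)=\epsilon\int q(u)\,q(u+x-\tfrac52)\,du,\qquad K_+=K_A+K_A*g,\qquad K_B=K_+-g .$$
The function $g$ is supported in $[2,3]$. Hence $K_B$ is a smooth probability density supported in $[1,9]$, and it differs from $K_A$ beyond age 6.

Take $\Gamma_A=\pm K_A/4\pm q$. Here and below all signs are independent and fair. We construct $\Gamma_B$ so that
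$$1+V_B=|1+g|^2(1+V_A).\tag{10}$$
By (9), this requires
$$E|\Gamma_B|^2=\Big|\frac{K_+}4+4(1-r)g\Big|^2+\Big[|q|^2|1+g|^2+2r\operatorname{Re}g+\big(2r-1-16(1-r)^2\big)|g|^2\Big].\tag{11}$$
At frequency $u$, the transform of $g$ is $\epsilon|q|^2e^{-5iu/2}$. The square bracket is therefore $|q|^2(1+w)$, where $w$ is the transform of a real even signed measure on $[-3,3]$. We denote this measure by $w$ as well. Its total variation $m_w$ is $O(\epsilon)$.

With probability $1-m_w$ put $\Gamma_0=\pm q$. Otherwise draw $U$ from $|w|/m_w$ and put
$$\Gamma_0=\pm\frac{1}{\sqrt2}\Big(q+\frac{dw}{d|w|}(U)\,q(\cdot-|U|)\Big).$$
The mean squared modulus of the transform of $\Gamma_0$ equals the square bracket. Thus
$$\Gamma_B=\pm\big(K_+/4+4(1-r)g\big)+\Gamma_0$$
satisfies (11). Since $|\Gamma_0|\le K_A/10$, we have $|\Gamma_B|\le K_B$ for small $\epsilon$. Both laws lie in $\Theta(s,L)$ when $L$ is large.

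*Step 2: the Gaussian limit.* Fix $T$ and either model. As a reference law, let $X$ be Poisson of rate $N$ on $[-\omega,T]$, with independent profiles $v_i$. Put
$$dW_N=\frac{dX-N\,dt}{\sqrt N},\qquad\eta_N(t)=\frac1{\sqrt N}\sum_i(v_i-K)(t-\sigma_i),\qquad u_N=K*dW_N+\eta_N .$$
The true birth intensity on $[0,T]$ is $N+\sqrt N\,u_N$. The profiles and their derivatives are uniformly bounded, so $E\int_0^T(u_N^2+u_N'^2)\,dt$ is bounded in $N$. In particular, $u_N$ is tight in $C[0,T]$. Expanding the logarithm, we find that the likelihood ratio $L_N$ of births and profiles satisfies
$$\log L_N=\int_0^Tu_N\,dW_N-\frac12\int_0^Tu_N^2\,dt+o_P(1).$$
By the martingale isometry, left Riemann sums approximate the stochastic integral in mean square, uniformly in $N$. The central limit theorem then gives convergence in law of $L_N$ to
$$L_\infty=\exp\Big(\int_0^Tu\,dW-\frac12\int_0^Tu^2dt\Big),\qquad u=K*dW+\eta .$$
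Here $W$ is Brownian motion and $\eta$ is an independent stationary Gaussian process with spectrum $V$. During each year, $u$ is determined by $\eta$ and the earlier part of $W$. Successive conditioning gives $EL_\infty=1$. Hence the $L_N$ are uniformly integrable.

For large $N$, we can therefore approximate $L_N$ arbitrarily well in $L^1$ by a bounded continuous function of finitely many linear functionals of $W_N$ and values of $\eta_N$. The same function approximates $L_\infty$. Given $X$, those values of $\eta_N$ are sums of independent terms of size $O(N^{-1/2})$. Their conditional covariances converge in probability to those of $\eta$.

The conditional central limit theorem now shows that $E(L_N\mid X)$ converges in law to $E(L_\infty\mid W)$, jointly for $A$ and $B$. By uniform integrability, the total variation distance between the two laws of $X$ converges to the distance between two Gaussian models. In these models a process $Z$ is white noise for $t<0$ and satisfies
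$$Z-K*Z=\nu\quad\text{on }[0,T].$$
The noise $\nu$ is the sum of a white noise and $\eta$. It is independent of $Z|_{t<0}$ and has spectrum $1+V$.

*Step 3: comparison.* The process $Z$ is determined by $Z|_{t<0}$ and the restriction of $Z-K_B*Z$ to $[0,T]$. Extend $\nu_A$ as a stationary process on the line, independent of $Z|_{t<0}$. Under $B$, formula (10) lets us realize this restriction as $\nu_A+g*\nu_A$.

Under $A$ we use the identity $\delta_0-K_B=(\delta_0+g)*(\delta_0-K_A)$. It shows that the restriction equals $\nu_A+g*\nu_A+z$, where
$$z=g*\big[(Z-K_A*Z-\nu_A)1_{t<0}\big].$$
The function $z$ vanishes after time 3, and $E\|z\|^2_{[0,3]}\le C\epsilon^2$.

Condition on $Z|_{t<0}$, on $\eta_A$, and on the white noise in $\nu_A$ before time 0. The two models then differ by a shift of the remaining white noise. The shift is $(\delta_0+g)^{-1}*(z1_{[0,T]})$, whose norm is at most $2\|z\|_{[0,3]}$ when $\int g\le1/2$. By the Cameron–Martin formula, the total variation distance is at most $C\epsilon$, with $C$ independent of $T$. Choose $\epsilon$ so that $C\epsilon\le1/2$.

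Finally, $P(\mathcal E_T)\to1$ as $N\to\infty$ in both models, by the uniform integrability of $L_N$. The two-point testing bound gives a worst-case risk of at least $\|\varphi_A-\varphi_B\|^2/16$. ∎

## 5. Conclusion

In the model of Section 3, with constant smooth rates, the fertility and survival functions need not be supplied from outside. They can be estimated from one unlinked record of births and deaths by sex, as long as births continue. Over $\Theta(s,L)$ with $L$ large, and over all initial populations, the minimax mean squared error has exact order $T^{-2s/(2s+1)}$. For a stable start of fixed large size and positive growth, this is $(\log n)^{-2s/(2s+1)}$ in terms of the expected number $n$ of entries. The two types of applications are essential: without them, net fertility can be confounded with differences between women.

The results have limits. The single-record estimator assumes constant rates, no migration and a known value of $r$. For time-dependent rates we have proved identification from moments only. The lower bound concerns the stable start, and a large initial disturbance of the age structure may carry more information. Theorem 4 uses heterogeneous fertility, so it leaves open whether total flows suffice to estimate fertility within the Poisson model.
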